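# THE PRICE OF CONDENSATION

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A score is evidence of structure only to the extent that it could not have been earned without that structure. Eisenstat [3] models the concepts of a theory as latent variables, and scores a system of concepts by how much of it must be consulted to recover each set of observations. The joint entropy of those observations is a lower bound on the score. Systems that always meet this bound, the perfect condensations, are essentially unique. He asks what should count as a good score, and offers two uninformative systems for comparison. We take up the comparison from the other side. What scores can be attained on noise, and how close to perfect can we come on every subject matter whatsoever?

We answer the first question for a fixed number $n$ of observations given by large random tables, by determining all the attainable scores to leading order (Theorem 3.3). For the second, suppose that each of $n$ observations has finite entropy of at least one bit. Then there is always a latent variable model whose conditioned score is within a factor
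$$\tfrac12\sqrt n+O(n^{4/9})$$
of perfect at every set of observations at once, and the leading term cannot be improved (Theorem 4.7). The same holds for the simple score when the entropies are large in terms of $n$. Joint entropies do not reveal when this price must be paid. A model can have exactly the joint entropies of a perfectly condensable one and still force a factor $\sqrt n/4$ (Theorem 3.5).

For two observations, the failure of shared information to reside in a shared variable goes back to Gács and Körner [4], and the resulting trade-offs to Gray and Wyner [6]. Extreme pairs are studied by Chernov et al. [1] and by Matveev and Romashchenko [10]. Latent variable models are a one-shot counterpart of the Gray–Wyner network with a description for each set of receivers, whose general rate region Hassanzadeh et al. [7] describe as unknown. Our lower bounds use a counting method like that of [1] and of Miltersen's bounds for random data structure problems [11]. Square roots also appear in two neighboring problems. Jia et al. [8] obtain a factor $O(\sqrt{n\log n})$ for weighted universal set cover. Devanur et al. [2], using [5], observe that monotone submodular functions are within a factor $O(\sqrt n\log n)$ of coverage functions. Scores are coverage functions, but a coverage function above the entropies need not be a score, as Theorem 3.5 shows.

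## 2. Set-up

We begin by recalling the objects of [3], for the index set $I=\{1,\dots,n\}$. We write $\mathcal P^+I$ for the set of nonempty subsets of $I$. Logarithms are to base two.

**Definition 2.1.** A *random variable model* $\mathcal M$ consists of random variables $(X_i)_{i\in I}$ on a standard Borel probability space $\Omega$. A *latent variable model* $\mathcal L$ for $\mathcal M$ consists of a probability-preserving map $\pi\colon\Lambda\to\Omega$ from another such space, and random variables $(Y_B)_{B\in\mathcal P^+I}$ on $\Lambda$, such that each $\pi^*X_i$ is almost surely a function of $Y_{\ni i}=(Y_B\colon i\in B)$. Its *simple* and *conditioned scores* at $A\subseteq I$ are
$$\sigma_{\mathcal L}(A)=\sum_{B\cap A\ne\emptyset}H(Y_B),\qquad \chi_{\mathcal L}(A)=\sum_{B\cap A\ne\emptyset}H(Y_B\mid Y_{\supsetneq B}),\tag{2.1}$$
where $Y_{\supsetneq B}=(Y_C\colon C\supsetneq B)$.

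As in [3], all scores are assumed finite, so every variable has finite entropy and may be taken to have countable range. We discard any constant $X_i$. With $X_A=(X_i)_{i\in A}$, we abbreviate
$$h(A)=H(X_A),\qquad h(A\mid C)=H(X_A\mid X_C),\qquad w_i=H(X_i).$$
For a vector $v$ indexed by $\mathcal P^+I$, we put $v[A]=\sum_{B\cap A\ne\emptyset}v_B$.

We always have $\sigma_{\mathcal L}\ge\chi_{\mathcal L}\ge h$ [3, Proposition 3.2]. The condensation is *perfect* if $\chi_{\mathcal L}=h$, and *simply perfect* if $\sigma_{\mathcal L}=h$. This suggests a measure of unavoidable imperfection.

**Definition 2.2.** The *price* of $\mathcal M$ is
$$\kappa(\mathcal M)=\inf_{\mathcal L}\ \max_{A\in\mathcal P^+I}\frac{\chi_{\mathcal L}(A)}{h(A)}.\tag{2.2}$$
We let $\kappa_n$ be the supremum of $\kappa(\mathcal M)$ over models with $n$ variables, each having entropy at least one bit.

**Example 2.3.** The uninformative models of [3, Example 3.1] either set $Y_{\{i\}}=X_i$ for every $i$ or set $Y_I=X_I$, leaving the other latents constant. The first shows that $\kappa_n\le n$. Choosing the better of the two does not improve the order of this bound. Suppose that half of the variables are copies of one fair bit, and the rest are further independent fair bits. Then the first model loses a factor $n/2$ on the set of copies, and the second loses a factor $n/2+1$ on each singleton.

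We will twice need to replace latents by integers whose sizes reflect their conditional entropies. The underlying estimate is Wyner's [16].

**Lemma 2.4.** *Given a latent variable model with latents $Y_B$, there is another on the same space, with positive integer latents $U_B$, such that*
$$\mathbb E\log U_B\le H(Y_B\mid Y_{\supsetneq B}),\qquad H(U_B)\le\left(1+\tfrac1n\right)H(Y_B\mid Y_{\supsetneq B})+\log(n+1).\tag{2.3}$$

*Proof.* For each value of $Y_{\supsetneq B}$, list the possible values of $Y_B$ by nonincreasing conditional probability, and let $U_B$ be the position of the actual value. The value in position $u$ has conditional probability at most $1/u$, which gives the first inequality. The second follows by Gibbs' inequality, comparing with the distribution proportional to $u^{-1-1/n}$, whose normalizing sum is at most $n+1$.

Each $Y_B$ is a function of $U_B$ and $Y_{\supsetneq B}$. By downward induction on $B$, the tuple $U_{\ni i}$ therefore determines $Y_{\ni i}$, and hence $X_i$. ∎

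## 3. Condensing noise

Independent observations are perfectly condensed by leaving them alone. To obtain an instructive kind of noise, we need observations that are redundant, but whose redundancy has no organization.

**Definition 3.1.** Fix a real number $k\in[1,n]$. For a positive integer $m$, let $\Omega$ be a uniform probability space with $N=\lfloor 2^{km}\rfloor$ points. The *random table* $\mathcal T_{k,m}$ is the model obtained by drawing all the values $X_i(\omega)\in\{0,1\}^m$ independently and uniformly.

Entropies are computed after the table has been drawn. *With high probability* means with probability tending to one as $m\to\infty$, the other parameters being fixed. For example, with high probability,
$$m\min(|A|,k)-\log m\le h(A)\le m\min(|A|,k)\quad\text{for all }A.\tag{3.1}$$
The upper bound is immediate. For the lower bound, the collision probability of $X_A$ has expectation at most $1/N+2^{-m|A|}\le3\cdot2^{-m\min(|A|,k)}$. We apply Markov's inequality, and use that entropy is at least the negative logarithm of the collision probability.

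There are two evident ways for $Y_{\ni i}$ to determine $X_i$. It can contain the $m$ bits of $X_i$ themselves, or it can contain $km$ bits that identify $\omega$. Observations handled in the first way need separate room for their bits. In units of $m$, we arrive at the following condition.

**Definition 3.2.** A nonnegative vector $v$ indexed by $\mathcal P^+I$ is *$k$-basic* if
$$v[A]\ge|A|\quad\text{for every }A\subseteq G(v):=\{i\colon v[\{i\}]<k\}.\tag{3.2}$$
Let $\mathcal V_k$ be the closed convex hull of the $k$-basic vectors.

Increasing coordinates preserves being $k$-basic, and hence preserves membership in $\mathcal V_k$. We now show that, to leading order, mixtures of the two evident methods are all there is.

**Theorem 3.3.** *Fix $n$, $k\in[1,n]$ and $\varepsilon>0$.*

1. *With high probability, every latent variable model for $\mathcal T_{k,m}$ satisfies*
$$\left(\tfrac1mH(Y_B\mid Y_{\supsetneq B})+\varepsilon\right)_{B\in\mathcal P^+I}\in\mathcal V_k.$$
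2. *For each fixed $v\in\mathcal V_k$, with high probability some latent variable model for $\mathcal T_{k,m}$ satisfies $H(Y_B)\le(v_B+\varepsilon)m$ for all $B$.*

*Proof.* (1) We may assume $\varepsilon<1$. Put $\delta=\varepsilon/(k+1)$. Define the *length* of a tuple of positive integers to be the sum of their logarithms. There are at most $(x+1)^\ell2^x$ tuples with $\ell$ entries and length at most $x$, as we see by first fixing the integer parts of the logarithms. So, for large $m$, and for each $\ell\le2^n$ and $y\in[1,n]$, the number of $\ell$-tuples of length at most $(y-\delta)m$ is at most
$$2^{(y-\delta/2)m}.\tag{3.3}$$

Call a tuple $u_{\ni i}=(u_B)_{B\ni i}$ *short* if its length is at most $(k-\delta)m$. A *decoder* is a family $d=(d_i)_{i\in I}$, where $d_i$ maps the short tuples $u_{\ni i}$ to $\{0,1\}^m$. By (3.3), the logarithm of the number of decoders is at most $nm2^{(k-\delta/2)m}=o(N)$.

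For a decoder $d$ and a nonempty set $A$, consider the tuples $(u_B)_{B\cap A\ne\emptyset}$ of length at most $(|A|-\delta)m$ in which $u_{\ni i}$ is short for every $i\in A$. Let $V_A(d)$ be the set of their outputs $(d_i(u_{\ni i}))_{i\in A}$. By (3.3), this set has density at most $2^{-\delta m/2}$ in $\{0,1\}^{m|A|}$. Call $\omega$ *exceptional* for $d$ if $X_A(\omega)\in V_A(d)$ for some $A$.

For fixed $d$, the points of $\Omega$ are exceptional independently, each with probability at most $2^{n-\delta m/2}$. For large $m$, the probability of having at least $\delta N$ exceptional points is thus at most
$$2^N\,2^{(n-\delta m/2)\delta N}\le2^{-N}.$$
A union bound shows that, with high probability, every decoder has fewer than $\delta N$ exceptional points. Fix a table with this property.

Now take any latent variable model, and form the integers $U_B$ of Lemma 2.4. The functions recovering $X_i$ from $U_{\ni i}$, defined arbitrarily on tuples that do not occur, restrict to a decoder $d$. Let $E\subseteq\Lambda$ be the preimage of its exceptional set, and define a random vector
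$$x_B=\tfrac1m\log U_B+\delta+k\mathbf 1_E.$$
We claim that $x$ is almost surely $k$-basic. On $E$, the set $G(x)$ is empty. Off $E$, suppose that $\emptyset\ne A\subseteq G(x)$. Then $U_{\ni i}$ is short for each $i\in A$. Since $X_A\notin V_A(d)$, the tuple $(U_B)_{B\cap A\ne\emptyset}$ must have length greater than $(|A|-\delta)m$. Hence $x[A]\ge|A|$, as claimed.

It follows that $\mathbb Ex\in\mathcal V_k$. By (2.3), we have $\mathbb Ex_B\le\frac1mH(Y_B\mid Y_{\supsetneq B})+\delta+k\delta$, which proves (1).

(2) First suppose that $v$ is $k$-basic, and write $G=G(v)$. By (3.2) and the fractional form of Hall's theorem, there are numbers $a_{iB}\ge0$, for $i\in G\cap B$, such that
$$\sum_{B\ni i}a_{iB}=1\quad(i\in G),\qquad \sum_{i\in G\cap B}a_{iB}\le v_B\quad(B\in\mathcal P^+I).$$
For $i\in G$, cut $X_i$ into disjoint pieces, one for each $B\ni i$, with at most $\lceil a_{iB}m\rceil$ bits in the piece for $B$. Let $Y_B$ consist of the pieces assigned to $B$, padded to $\lceil v_Bm\rceil+n$ bits by fresh, independently drawn random functions $\Omega\to\{0,1\}$. Then $Y_{\ni i}$ determines $X_i$ for $i\in G$.

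For $i\notin G$, the tuple $Y_{\ni i}$ consists of at least $km$ independently drawn random binary functions. Two given points therefore have the same value of $Y_{\ni i}$ with probability at most $1/N$. Order $\Omega$, and let $R_i(\omega)$ be the position of $\omega$ among the points sharing its value of $Y_{\ni i}$. Averaged over $\omega$ and all the draws, $R_i$ is at most $2$. The entropy of a positive integer variable is at most its mean, by unary coding, so $H(R_i)\le\sqrt m$ with high probability. Append $R_i$ to $Y_{\{i\}}$. Now $Y_{\ni i}$ determines $\omega$, and we have a latent variable model with $H(Y_B)\le v_Bm+o(m)$ for all $B$.

A general $v\in\mathcal V_k$ is within $\varepsilon/2$ in each coordinate of a finite convex combination $\sum_t\lambda_tv^t$ of $k$-basic vectors. Construct latents $Y^t_B$ for each $v^t$. Adjoin an independent variable $T$ with distribution $\lambda$, and put $Y_B=(T,Y^T_B)$. Then $H(Y_B)=H(T)+\sum_t\lambda_tH(Y^t_B)$, which gives (2). ∎

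We can read off the price of noise from a single supporting inequality of $\mathcal V_k$.

**Corollary 3.4.** *Fix $n$, $k\in[1,n]$ and $\varepsilon>0$, and let*
$$\rho=\frac{nk}{n+k(k-1)}.$$
*With high probability, every latent variable model $\mathcal L$ for $\mathcal T_{k,m}$ satisfies*
$$\frac1n\sum_{i\in I}\chi_{\mathcal L}(\{i\})+\frac{k-1}{n}\chi_{\mathcal L}(I)\ge(k-\varepsilon)m,\tag{3.4}$$
*and $\kappa(\mathcal T_{k,m})\ge\rho-\varepsilon$. If $k$ is an integer, then $\kappa(\mathcal T_{k,m})\to\rho$ in probability.*

*Proof.* If $v$ is $k$-basic and $j=|G(v)|$, then $\sum_iv[\{i\}]\ge j+k(n-j)$ and $v[I]\ge j$. Hence
$$\frac1n\sum_iv[\{i\}]+\frac{k-1}nv[I]\ge k.\tag{3.5}$$
This extends to $\mathcal V_k$, so Theorem 3.3(1), applied with a smaller $\varepsilon$, gives (3.4). The lower bound on the price follows from $w_i\le m$ and $h(I)\le km$.

Now let $k$ be an integer. One $k$-basic vector puts weight $1$ on each singleton, and has total weight $n$. For each set $G$ of size $k$, another puts weight $1$ on each set $\{i\}\cup(I\setminus G)$ with $i\in G$, and has total weight $k$. All of these give equality in (3.5). Since $k\le\rho k\le n$, some permutation-invariant mixture $v$ of them has $v[I]=\rho k$. Equality in (3.5) then gives $v[\{i\}]=\rho$ for every $i$, and so $v[A]\le\rho\min(|A|,k)$ for every $A$. We conclude by Theorem 3.3(2) and (3.1). ∎

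At $k=\sqrt n$, we have $\rho=n/(2\sqrt n-1)>\sqrt n/2$. One might hope that so large a price could at least be detected by inspecting the joint entropies. But mixing tables with different values of $k$ conceals it.

**Theorem 3.5.** *For every $n\ge2$, there are models $\mathcal M$ and $\mathcal M'$, each with $n$ variables on a finite probability space, such that*
$$H(X_A)=H(X'_A)\quad\text{for all }A\subseteq I,$$
*the model $\mathcal M'$ has a simply perfect condensation, and $\kappa(\mathcal M)\ge\sqrt n/4$.*

*Proof.* Put $r=\lceil\sqrt n\rceil$, so that $2\le r\le n$. Let $K\in\{1,\dots,n\}$ be a random variable with $\Pr(K>j)=(1-1/r)^j$ for $0\le j<n$. For integers $0\le a\le n$, we then have
$$f(a):=\mathbb E\min(a,K)=r\left(1-(1-1/r)^a\right).$$
For each $k\in\{1,\dots,n\}$ and all large $m$, choose a table $\mathcal T_{k,m}$ satisfying (3.1) and (3.4), with $\varepsilon$ tending to zero as $m\to\infty$. To define $\mathcal M$, sample $K$, sample a point of the $K$th table, and let $X_i$ report $K$ together with the $i$th entry at that point. Then $h(A)=mf(|A|)+o(m)$.

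We have $f(|A|)=v[A]$ for the strictly positive vector $v_B=r^{1-|B|}(1-1/r)^{n-|B|}$. The linear map $u\mapsto(u[A])_{A\in\mathcal P^+I}$ is invertible, by Möbius inversion of
$$u[I]-u[I\setminus C]=\sum_{\emptyset\ne B\subseteq C}u_B.$$
Thus $h(A)=u[A]$ exactly, for a vector $u=mv+o(m)$ which is positive when $m$ is large. Take independent finite-valued variables $Z_B$ with $H(Z_B)=u_B$, and set $X'_i=Z_{\ni i}$, as in [3, Example 3.4]. Then $H(X'_A)=u[A]=h(A)$, and the $Z_B$ form a simply perfect condensation of $\mathcal M'$.

It remains to bound the price of $\mathcal M$. Conditioning any latent variable model $\mathcal L$ for $\mathcal M$ on $K=k$ gives a latent variable model $\mathcal L_k$ for the $k$th table. Conditioning reduces entropy, so $\chi_{\mathcal L}\ge\sum_k\Pr(K=k)\chi_{\mathcal L_k}$. From (3.4), multiplied by $r/k$ when $k>r$, we obtain
$$\frac1n\sum_i\chi_{\mathcal L_k}(\{i\})+\frac rn\chi_{\mathcal L_k}(I)\ge m\min(k,r)-o(m),$$
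uniformly in $\mathcal L$. Average over $k$, and use $f(1)=1$ and $f(n)\le r$. This gives
$$\liminf_{m\to\infty}\kappa(\mathcal M)\ge\frac{f(r)}{1+r^2/n}\ge\left(1-\frac1e\right)\frac25\sqrt n>\frac{\sqrt n}4,$$
where the middle inequality uses $1\le r/\sqrt n\le2$. ∎

## 4. Condensing anything

We now show that noise is asymptotically the worst case. Since we know nothing about the given distribution, our latents will be assembled from the observations themselves.

We first group observations of similar entropy. For $W$ an integer power of two, let $J_W=\{i\colon W/2<w_i\le W\}$. Only nonempty classes will be considered. If $J_W$ meets $A$, then $W<2h(A)$, and so
$$\sum_{W\colon J_W\cap A\ne\emptyset}W\le4h(A).\tag{4.1}$$
This already gives the right order of growth, by an argument in the spirit of [8].

**Proposition 4.1.** *Every model with $n$ variables of finite entropy has a latent variable model with $\sigma_{\mathcal L}(A)\le4\sqrt n\,h(A)$ for all $A$.*

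*Proof.* Put $\tau_W=\sqrt n/(2|J_W|)$, and choose $S_W\subseteq J_W$ to minimize $h(S)-\tau_W\sum_{i\in S}w_i$. Partition $I$ into the nonempty sets $S_W$ and singletons. Let $Y_B=X_B$ for each part $B$, and let the other latents be constant.

Comparing $S_W$ with the empty set gives $h(S_W)\le\sqrt n\,W/2$. By (4.1), these parts contribute at most $2\sqrt n\,h(A)$ to the score at $A$. Comparing $S_W$ with $S_W\cup(A\cap J_W)$ gives
$$\tau_W\sum_{i\in(A\cap J_W)\setminus S_W}w_i\le h(A).$$
So the remaining singletons contribute at most $h(A)\sum_W1/\tau_W=2\sqrt n\,h(A)$. ∎

To find the constant, we need to use the conditioning in the score, and to randomize between several constructions.

**Definition 4.2.** A *selection* is a finite list of pairs $(S_r,D_r)$, with $S_r\subseteq D_r\in\mathcal P^+I$ and $\bigcup_rS_r=I$. It determines the latent variable model $Y_B=(X_{S_r}\colon D_r=B)$. We call it *bounded* if its conditioned score satisfies $\chi(A)\le8n\,h(A)$ for all $A$.

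We think of $X_{S_r}$ as being made available to the observations in $D_r$. By the chain rule,
$$\chi(A)\le\sum_{r\colon D_r\cap A\ne\emptyset}h\Big(S_r\ \Big|\ \bigcup\{S_l\colon l<r,\ D_l\supseteq D_r\}\Big).\tag{4.2}$$

A *demand* is a nonnegative vector $(\alpha_A)_{A\in\mathcal P^+I}$ with $\sum_A\alpha_Ah(A)=1$. It is enough to do well against one demand at a time. We keep the cost of randomizing small by sampling, as in Newman [14].

**Lemma 4.3.** *Suppose that for every demand $\alpha$, some bounded selection has $\sum_A\alpha_A\chi(A)\le c$. Then some latent variable model satisfies*
$$\chi_{\mathcal L}(A)\le(c+1)h(A)+3\log n+5\quad\text{for all }A.$$

*Proof.* There are only finitely many score functions of selections, since each latent is equivalent to some $X_S$. By the minimax theorem, there is a distribution on bounded selections with $\mathbb E\chi(A)/h(A)\le c$ for every nonempty $A$.

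Draw $M=32n^3$ selections independently from this distribution. By Hoeffding's inequality, the average of $\chi(A)/h(A)$ exceeds $c+1$ with probability at most $\exp(-2M/(8n)^2)=e^{-n}$. Since $2^ne^{-n}<1$, we can fix the draws so that this happens for no $A$.

Let $Y^t$ be the latents of the $t$th selection, and adjoin an independent uniform $T\in\{1,\dots,M\}$. Set $Y_I=(T,Y_I^T)$, and $Y_B=Y_B^T$ for $B\ne I$. Every $Y_{\ni i}$ contains $T$, so this is a latent variable model. Every term of its conditioned score, other than that for $B=I$, is conditioned on $T$. Its score at a nonempty set is therefore $\log M$ plus the average score of the selections. ∎

Fix a demand $\alpha$. For $i\in A$, we say that $i$ is

- *heavy* in $A$ if $h(A)\le n^{1/3}w_i$;
- *middling* in $A$ if $n^{1/3}w_i<h(A)\le n^{5/9}w_i$;
- *light* in $A$ if $n^{5/9}w_i<h(A)$.

Let $a_i$, $b_i$ and $c_i$ be the sums of $\alpha_A$ over the sets in which $i$ is, respectively, heavy, middling and light. Giving $X_i$ a latent of its own contributes at most $w_i(a_i+b_i+c_i)$ to $\sum_A\alpha_A\chi(A)$. The light part of this is harmless:
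$$\sum_iw_ic_i\le\sum_A\alpha_A\,n\cdot n^{-5/9}h(A)=n^{4/9}.\tag{4.3}$$

The leading term will come from the middling part. Observations for which this part is expensive will be shared with all observations of equal or greater entropy. Sharing on behalf of one set can impose a cost on another, but the serious conflicts are confined to sets whose entropies differ by a factor of roughly $\sqrt n$. No three sets can conflict pairwise in this way, and this accounts for the constant $1/2$.

We use two classical facts. First, since $h$ is submodular and $h(\emptyset)=0$, its Lovász extension
$$\hat h(x)=\int_0^\infty h(\{j\colon x_j>\tau\})\,d\tau$$
is subadditive and positively homogeneous on nonnegative vectors [9]. Second, if $p$ is a probability distribution on the vertices of a triangle-free simple graph, then the sum of $p_Ap_C$ over the unordered edges $\{A,C\}$ is at most $1/4$. This is a case of the Motzkin–Straus theorem [13].

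**Lemma 4.4.** *There is a set $Q\subseteq I$ such that*
$$\sum_A\alpha_A\,h(\{j\in Q\colon w_j\le h(A)\})+\sum_{i\notin Q}w_ib_i\le\tfrac12\sqrt n+n^{4/9}.\tag{4.4}$$

*Proof.* Put $z_i=w_ib_i$ and $\eta=n^{-1/18}$. For $\tau\ge0$, let $F_1(\tau)$ and $F_2(\tau)$ be the two sums in (4.4) when $Q=\{i\colon z_i>\tau\}$. We begin by bounding the integral of $F_1$.

For $A,C\in\mathcal P^+I$, define $x^{A,C}_j$ to be $w_j$ if $j$ is middling in $C$ and $w_j\le h(A)$, and zero otherwise. The $j$th coordinate of $\sum_C\alpha_Cx^{A,C}$ is $z_j$ if $w_j\le h(A)$, and zero otherwise. Since $x^{A,C}$ is supported in $C$, we get
$$\int_0^\infty F_1(\tau)\,d\tau=\sum_A\alpha_A\,\hat h\Big(\sum_C\alpha_Cx^{A,C}\Big)\le\sum_{A,C}\alpha_A\alpha_C\,h(C)\max_jx^{A,C}_j.$$
The maximum is always at most $h(A)$. If it exceeds $\eta h(A)$, then some $j$ that is middling in $C$ has $\eta h(A)<w_j\le h(A)$, and hence
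$$n^{5/18}<\frac{h(C)}{h(A)}\le n^{5/9}.\tag{4.5}$$
Join $A$ and $C$ by an edge whenever (4.5) holds. There are no loops, and each edge arises from just one ordered pair. There are no triangles, because the largest and smallest entropies in a triangle would have ratio greater than $(n^{5/18})^2=n^{5/9}$. Applying the Motzkin–Straus bound to $p_A=\alpha_Ah(A)$ gives
$$\int_0^\infty F_1(\tau)\,d\tau\le\tfrac14+\eta.\tag{4.6}$$

Let $\gamma$ be the minimum of the step function $F_1+F_2$. Taking $\tau$ large shows that $\gamma\le\sum_iz_i$. Relabel so that $z_1\le\dots\le z_n$, and choose $\lambda=(1,\dots,1,\lambda_r,0,\dots,0)$, with $0\le\lambda_r\le1$, so that $\sum_i\lambda_iz_i=\gamma$. For every $\tau$,
$$F_1(\tau)\ge\max\big(0,\gamma-F_2(\tau)\big)=\sum_{i\colon z_i>\tau}\lambda_iz_i.$$
Integrating, and using the Cauchy–Schwarz inequality and (4.6), we find that
$$\gamma^2\le n\sum_i\lambda_iz_i^2\le n\left(\tfrac14+\eta\right).$$
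So $\gamma\le\sqrt n\,(\frac12+\eta)$, which is (4.4). ∎

There remains the heavy part. Here we would like to store pieces of the demanded sets as latents in their own right. The difficulty is that one set may overlap many of these pieces. Revealing a sample from the demand makes overlaps uninformative on average. This idea is related to the pinning arguments of Montanari [12] and of Raghavendra and Tan [15].

**Lemma 4.5.** *For $J\subseteq I$ and $u>0$, there is a random set $P\subseteq J$ such that $\mathbb Eh(P)\le u$ and*
$$\sum_A\alpha_A\,\mathbb Eh(A\cap C\mid P)\le\frac{h(C)}u\quad\text{for every }C\subseteq J.\tag{4.7}$$

*Proof.* Let copies of each set $A$ arrive according to independent Poisson processes of rates $\alpha_A$. Let $P(t)$ be the intersection of $J$ with the union of the sets that have arrived by time $t$, and take $P=P(u)$. By subadditivity, $\mathbb Eh(P)\le u\sum_A\alpha_Ah(A)=u$.

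For $C\subseteq J$, we have
$$-\frac d{dt}\mathbb Eh(C\mid P(t))=\sum_A\alpha_A\,\mathbb E\Big[h(C\mid P(t))-h\big(C\mid P(t)\cup(A\cap J)\big)\Big].$$
The bracket is a conditional mutual information between $X_C$ and $X_{A\cap J}$. Both determine $X_{A\cap C}$, so it is at least $h(A\cap C\mid P(t))$. For $t\le u$, this is at least $h(A\cap C\mid P)$. Integrating over $[0,u]$ proves (4.7). ∎

We can now put the three parts together.

**Lemma 4.6.** *For every demand $\alpha$, some bounded selection satisfies*
$$\sum_A\alpha_A\chi(A)\le\tfrac12\sqrt n+9n^{4/9}.$$

*Proof.* Take $Q$ from Lemma 4.4. For each class $J_W$, take a random set $P_W$ from Lemma 4.5 with $u=n^{4/9}W$, and put $g_i=h(\{i\}\mid P_W)\le w_i$ for $i\in J_W$.

Independently of these sets and of each other, give each $C\in\mathcal P^+I$ an exponential time $t_C$ of rate $\alpha_C$, with $t_C=\infty$ if $\alpha_C=0$. Define *blocks*
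$$S_{W,C}=\{i\in C\cap J_W\colon i\text{ is heavy in }C,\ t_C\le n^{5/9}g_i\}.$$
Make the blocks disjoint by keeping each covered index in just one of them. Our selection consists of the following pairs, in this order:

1. $(P_W,J_W)$ for each class;
2. $(S,S)$ for each nonempty block $S$;
3. $(\{j\},\{i\colon w_i\ge w_j\})$ for each $j\in Q$, by nondecreasing $w_j$;
4. $(\{i\},\{i\})$ for each $i$ belonging neither to $Q$ nor to a block.

Within each type, the first coordinates are disjoint. Also, if a second coordinate meets $A$, then every $j$ in the corresponding first coordinate has $w_j\le2h(A)$. So each type contributes at most $2n\,h(A)$ to (4.2), and the selection is always bounded.

We now estimate the expected contribution of each type to (4.2), summed against $\alpha$.

*Type 1.* By Lemma 4.5 and (4.1), the contribution is at most $4n^{4/9}$.

*Type 2.* The block $S_{W,C}$ has entropy at most $h(C)$, and is empty unless $W\ge n^{-1/3}h(C)$. If it meets $A$, then
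$$t_C\le n^{5/9}\max_{i\in A\cap C\cap J_W}g_i\le n^{5/9}h(A\cap C\cap J_W\mid P_W).$$
Given $P_W$, this has probability at most $\alpha_Cn^{5/9}h(A\cap C\cap J_W\mid P_W)$. Apply (4.7) to $C\cap J_W$, and sum the geometric series over $W$. The contribution is at most
$$\sum_C\alpha_Ch(C)\,n^{5/9}\sum_{W\ge n^{-1/3}h(C)}\frac{h(C)}{n^{4/9}W}\le2n^{5/9-4/9+1/3}=2n^{4/9}.$$

*Type 3.* The second coordinates form a decreasing chain. Those meeting $A$ form an initial segment, and all have $w_j\le h(A)$. By the chain rule, their terms in (4.2) sum to at most $h(\{j\in Q\colon w_j\le h(A)\})$. The contribution is therefore at most the first sum in (4.4).

*Type 4.* The term for $i$ in (4.2) is at most $g_i$, because of the earlier pair $(P_W,J_W)$ with $i\in J_W$. Given $P_W$, the probability that $i$ lies in no block is $\exp(-n^{5/9}a_ig_i)$. Using $xe^{-x}\le1$ and (4.3), the contribution is at most
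$$\sum_{i\notin Q}(a_i+b_i+c_i)\,\mathbb E\left[g_i\exp(-n^{5/9}a_ig_i)\right]\le n\cdot n^{-5/9}+\sum_{i\notin Q}w_ib_i+n^{4/9}.$$

In total, the expectation is at most the left side of (4.4) plus $8n^{4/9}$. Some outcome is at least as good as the expectation, and this proves the lemma. ∎

Together with the results on random tables, this determines the worst-case price to leading order.

**Theorem 4.7.** *Every model with $n$ variables of finite entropy has a latent variable model $\mathcal L$ such that, for all $A\subseteq I$,*
$$\chi_{\mathcal L}(A)\le\left(\tfrac12\sqrt n+10n^{4/9}\right)H(X_A)+3\log n+5.\tag{4.8}$$
*The worst-case price for variables of entropy at least one bit satisfies*
$$\frac n{2\sqrt n-1}\le\kappa_n\le\tfrac12\sqrt n+10n^{4/9}+3\log n+5,\tag{4.9}$$
*so that $\kappa_n=\frac12\sqrt n+O(n^{4/9})$. The same asymptotic formula holds if, in Definition 2.2, we use the simple score and require each variable to have entropy at least $2^n$ bits.*

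*Proof.* Lemmas 4.3 and 4.6 give (4.8). This gives the upper bound in (4.9), since there $h(A)\ge1$ for nonempty $A$. The lower bound is Corollary 3.4 at $k=\sqrt n$. By (3.1), the tables used for it have arbitrarily large entropies. Since $\sigma\ge\chi$, they also give the lower bound for the simple score.

Finally, applying Lemma 2.4 to the model $\mathcal L$ of (4.8) yields a model $\mathcal L'$ with
$$\sigma_{\mathcal L'}(A)\le\left(1+\tfrac1n\right)\chi_{\mathcal L}(A)+2^n\log(n+1).$$
When $h(A)\ge2^n$, the right side is at most $\left(\frac12\sqrt n+O(n^{4/9})\right)h(A)$. ∎

The lower bounds on the entropies serve only to absorb the additive terms. Without them, Corollary 3.4 and Proposition 4.1 still place the worst-case price, for either score, between $\frac12\sqrt n$ and $4\sqrt n$. We have not determined the constant in that setting.
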